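# Self-Concordance of Barrier Functions for IQC Optimization Problems: A Counterexample, a Short Proof Along Lines, and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of a 2003 report by C.-Y. Kao asserts that a log-trace barrier for IQC optimization problems with bounded feasible set is self-concordant. We show that this theorem is false as stated, already for two decision variables. We then give a short, elementary proof of the weaker statement at which the original argument is aimed: the inequality holds on each line, with a constant depending on the line. Finally, for controllable problem data, we prove the full inequality, with the absolute constant $12\sqrt\pi$, for a different barrier due to Gramlich, Holicki, Scherer and Ebenbauer. That barrier is computed from the same Riccati and Lyapunov equations as Kao's.

**Keywords:** self-concordance, barrier function, integral quadratic constraint, Riccati equation.

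**AMS classification:** 93D09, 90C51

## 1 Introduction

Robustness analysis by Integral Quadratic Constraints (IQC) leads to optimization over frequency dependent matrix inequalities [8]. Such a problem can be rewritten as a semidefinite program, at the price of an auxiliary matrix variable whose size grows with the state dimension. Kao [5] avoided this variable by working with a barrier $\mathcal B$ defined directly in the frequency domain. His main result, Theorem 2 of [5], states that $\mathcal B$ is self-concordant in the sense of Nesterov and Nemirovski [9]. He left open the value of the constant, and with it the complexity of the resulting algorithm.

Related algorithms appear in papers of Kao and Megretski [6, 7]. We have not consulted their full texts, and our statements about $\mathcal B$ refer to the report [5]. Later, Gramlich, Holicki, Scherer and Ebenbauer [3] introduced a barrier $\Phi$ built from the gap between two solutions of a Riccati equation. They proved that it is convex and blows up at the boundary, but did not address self-concordance. For scalar cones generated by Chebyshev systems, explicit self-concordant barriers were found by Faybusovich [1].

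Theorem 2 of [5] cannot be proved at its stated strength, because it is false. For problems with a bounded feasible set, we establish the following.

- The self-concordance inequality for $\mathcal B$ can fail for every constant, even in a fixed direction and with a scalar frequency inequality (Theorem 1).
- The inequality holds on each line, with a constant depending on the line. In particular, Kao's theorem is true for one decision variable (Theorem 2). Proposition 1 characterizes the problems for which it is true in general.
- For controllable data, $\Phi$ satisfies the inequality on the whole feasible set, with an absolute constant (Theorem 3).

We know of no earlier counterexample and no earlier proof of Theorem 3. No result of [5] is used in our proofs.

Section 2 fixes the notation and states the claim of [5]. Section 3 contains the one derivative computation that we need, and Section 4 applies it to both barriers. Section 5 records the consequence for path-following, and Section 6 compares our proof with the original one. A technical estimate for $\Phi$ is proved in the Appendix.

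## 2 Notations and Problem Statement

We write $M'$ for the transpose, $M^*$ for the adjoint, $\|M\|$ for the operator norm, and $\|M\|_F^2=\operatorname{tr}(M^*M)$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

Let $A\in\mathbf R^{m\times m}$ be Hurwitz, let $B\in\mathbf R^{m\times r}$, and put $N(\omega)=(j\omega I-A)^{-1}B$. For $\lambda\in\mathbf R^n$ define

$$
\mathbf H(\omega,\lambda)=\begin{bmatrix}N(\omega)\\ I\end{bmatrix}^*\Sigma(\lambda)\begin{bmatrix}N(\omega)\\ I\end{bmatrix},\qquad
\Sigma(\lambda)=\begin{bmatrix}Q(\lambda)&F(\lambda)\\F(\lambda)'&R(\lambda)\end{bmatrix}=\Sigma_0+\sum_{i=1}^n\lambda_i\Sigma_i ,
$$

where the $\Sigma_i$ are real symmetric and $\Sigma_1,\dots,\Sigma_n$ are linearly independent. The feasible set

$$
\Omega=\{\lambda\mid \mathbf H(\omega,\lambda)>0\ \ \forall\,\omega\in[0,\infty]\}
$$

is assumed to be nonempty and bounded. Since the data are real, positivity extends to negative $\omega$. The substitution $\omega=\tan(\theta/2)$ makes $\mathbf H$ a real-analytic function of $\theta$ on the circle. In particular, $\Omega$ is open and convex.

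Kao's barrier is the smooth function $\mathcal B=\log\mathcal G$, where

$$
\mathcal G(\lambda)=\frac1\pi\int_{-\infty}^{\infty}\operatorname{tr}\big(\mathbf H^{-1}\big)\frac{d\omega}{1+\omega^2}
=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\big(\mathbf H^{-1}\big)\,d\theta .
$$

Theorem 2 of [5] claims that, for some constant $c$,

$$
|\nabla^3\mathcal B(\lambda)[h,h,h]|\le c\,\big(\nabla^2\mathcal B(\lambda)[h,h]\big)^{3/2}\tag{1}
$$

for all $\lambda\in\Omega$ and all $h\in\mathbf R^n$.

Given $\lambda\in\Omega$ and $h\ne0$, write $\mathbf H=\mathbf H(\cdot,\lambda)$ and $\mathbf H_h=\mathbf H(\cdot,\lambda+h)-\mathbf H$, and set

$$
X(\omega)=\mathbf H^{-1/2}\mathbf H_h\mathbf H^{-1/2},\qquad \rho=\rho(\lambda,h)=\max_{\omega\in\mathbf R\cup\{\infty\}}\|X(\omega)\| .
$$

Then

$$
\mathbf H(\cdot,\lambda+th)=\mathbf H^{1/2}(I+tX)\mathbf H^{1/2}.\tag{2}
$$

Hence $1/\rho$ is the distance from $0$ to the nearer endpoint of the interval $\{t\mid\lambda+th\in\Omega\}$. Since $\Omega$ is bounded, $\rho>0$.

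## 3 Derivatives of a Log-Determinant

The last inequality in the following lemma is a *compatibility* inequality of the kind introduced in [9]. Such inequalities have been proved for many matrix functions; see [2, 4].

**Lemma 1.** *Let $\mathcal X$ be a bounded self-adjoint operator on a Hilbert space, let $J$ be an isometry from $\mathbf C^k$ into that space, and let $\phi(t)=\log\det\big(J^*(I+t\mathcal X)^{-1}J\big)$. Then, at $t=0$,*

$$
\phi''\ge\|\mathcal XJ\|_F^2,\qquad (\phi')^2\le k\,\phi'',\qquad |\phi'''|\le6\|\mathcal X\|\,\phi'' .
$$

*Proof.* Put $a=J^*\mathcal XJ$ and $b=\mathcal XJ-Ja$. Then $J^*b=0$, so

$$
J^*\mathcal X^2J=a^2+b^*b,\qquad J^*\mathcal X^3J=a^3+ab^*b+b^*ba+b^*\mathcal Xb .
$$

Insert the power series of $(I+t\mathcal X)^{-1}$ into $\log\det(I+Z)=\operatorname{tr}(Z-Z^2/2+Z^3/3-\cdots)$. This gives

$$
\phi'=-\operatorname{tr}a,\qquad \phi''=\|a\|_F^2+2\|b\|_F^2,\qquad
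\phi'''=-2\operatorname{tr}a^3-6\operatorname{tr}(ab^*b)-6\operatorname{tr}(b^*\mathcal Xb).
$$

The three inequalities follow, respectively, from $\|\mathcal XJ\|_F^2=\|a\|_F^2+\|b\|_F^2$, from $(\operatorname{tr}a)^2\le k\|a\|_F^2$, and from $\|a\|\le\|\mathcal X\|$. $\square$

## 4 Two Barrier Functions for IQC Optimization Problems

### 4.1 The Log-Trace Barrier Function

The first two assertions below are Propositions 3 and 4 of [5]. We obtain them again together with the third.

**Lemma 2.** *Let $h\neq0$ and $E(t)=\mathcal B(\lambda+th)$. Whenever $\lambda+th\in\Omega$,*

$$
E''>0,\qquad (E')^2\le E'',\qquad |E'''|\le6\rho E'',\tag{3}
$$

*where $\rho=\rho(\lambda+th,h)$.*

*Proof.* We may take $t=0$. Consider the Hilbert space of $r\times r$ matrix functions on the circle, with squared norm $\frac1{2\pi}\int\|\cdot\|_F^2\,d\theta$. Let $\mathcal X$ be left multiplication by $X$, so that $\|\mathcal X\|=\rho$. Let $k=1$, and let $J$ send $1$ to the unit vector $\mathcal G(\lambda)^{-1/2}\mathbf H^{-1/2}$. By (2), $\phi(t)=E(t)-E(0)$. Also $\mathcal XJ\ne0$, because $X$ is continuous and not identically zero. Now apply Lemma 1. $\square$

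#### Failure of Self-Concordance

**Theorem 1.** *There are problems satisfying all assumptions of Section 2, with $n=2$ and $(A,B)$ controllable, for which no constant $c$ satisfies (1) for all $\lambda\in\Omega$ and the single direction $h=(0,1)'$. This can happen with $r=1$.*

The proof consists of two examples.

**Example 1.** Take $A=-1$, $B=[1\ 0\ 0]$, $Q=0$, $F=0$ and

$$
R(\lambda)=\operatorname{diag}(\lambda_1,\ \lambda_2,\ 1-\lambda_1-\lambda_2).
$$

Then $\mathbf H=R(\lambda)$, the set $\Omega$ is an open triangle, and

$$
\mathcal B(\epsilon,y)=-\log\epsilon+\log\Big(1+\frac{\epsilon}{y}+\frac{\epsilon}{1-\epsilon-y}\Big).
$$

The last term is analytic near $(\epsilon,y)=(0,\frac13)$ and equals $\epsilon\big(\frac1y+\frac1{1-y}\big)+O(\epsilon^2)$. At $y=\frac13$ we therefore have

$$
\partial_y^2\mathcal B=\tfrac{243}{4}\,\epsilon+O(\epsilon^2),\qquad \partial_y^3\mathcal B=-\tfrac{3645}{8}\,\epsilon+O(\epsilon^2).
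$$

Thus $|\partial_y^3\mathcal B|/(\partial_y^2\mathcal B)^{3/2}\asymp\epsilon^{-1/2}$, which is unbounded as $\epsilon\downarrow0$.

**Example 2.** Let $\mu=1-2\lambda_1-2\lambda_2$ and $v=(-1,-2,1)'$, and take

$$
A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \Sigma(\lambda)=\operatorname{diag}(\lambda_1,\mu,0)+\lambda_2vv' .
$$

Then $r=1$ and

$$
\mathbf H(\omega,\lambda)=\frac{\lambda_1+\mu\omega^2+\lambda_2\omega^4}{(1+\omega^2)^2}.
$$

Evaluation at $\omega=0,\infty,1$ shows that $\Omega$ lies in the triangle of Example 1. Small positive $\lambda_1,\lambda_2$ are feasible, and for these, partial fractions give

$$
\mathcal G(\lambda)=\big(\lambda_1^{-1/2}+\lambda_2^{-1/2}\big)\big(\mu+2\sqrt{\lambda_1\lambda_2}\big)^{-1/2}.
$$

Consequently

$$
\mathcal B(\epsilon^6,\epsilon^2y)=-3\log\epsilon+\epsilon^2\big(y^{-1/2}+y\big)+O(\epsilon^4),
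$$

with a remainder analytic near $(\epsilon,y)=(0,1)$. At $y=1$, the second and third derivatives in $y$ are $\frac34\epsilon^2+O(\epsilon^4)$ and $-\frac{15}8\epsilon^2+O(\epsilon^4)$. Inequality (1) is invariant under scaling of $h$, so it would force $c$ to be at least of order $1/\epsilon$. This completes the proof of Theorem 1. $\square$

#### Self-Concordance Along Lines

**Theorem 2.** *For every line $\ell$ meeting $\Omega$ there is a constant $c_\ell$ such that (1) holds with $c=c_\ell$ for all $\lambda\in\ell\cap\Omega$ and all $h$ parallel to $\ell$. In particular, Theorem 2 of [5] is true when $n=1$.*

*Proof.* Write $\ell\cap\Omega=\{\bar\lambda+th\mid0<t<\tau\}$ and $E(t)=\mathcal B(\bar\lambda+th)$. By (3), it suffices to bound $\rho^2/E''$ on $(0,\tau)$. This quotient is continuous and the two endpoints are interchangeable, so we need only consider small $t$. There $\rho=1/t$.

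We first show that, for some $p>0$,

$$
E(t)=-p\log t+O(1)\qquad(t\downarrow0).\tag{4}
$$

Let $M_t(\theta)$ denote $\mathbf H$ at the point $\bar\lambda+th$, and let $\sigma(\theta)\ge0$ be the least eigenvalue of $M_0(\theta)$. Since $\bar\lambda\notin\Omega$, the function $\sigma$ has a zero. We have

$$
M_t=(1-2t/\tau)M_0+(2t/\tau)M_{\tau/2},
$$

and $M_{\tau/2}$ is bounded and uniformly positive definite. So for $t\le\tau/4$, the least eigenvalue of $M_t$ is $\asymp\sigma+t$, uniformly in $\theta$. Hence

$$
e^{E(t)}\asymp\int_{-\pi}^{\pi}\frac{d\theta}{\sigma(\theta)+t}.
$$

If $\det M_0\equiv0$, then $\sigma\equiv0$ and (4) holds with $p=1$.

Otherwise $\sigma$ has finitely many zeros $\theta_i$. Off these zeros, $\sigma\asymp1/\operatorname{tr}(M_0^{-1})$, which is a positive quotient of analytic functions. Thus $\sigma\asymp|\theta-\theta_i|^{\beta_i}$ near $\theta_i$, with an even integer $\beta_i\ge2$. The substitution $\theta-\theta_i=t^{1/\beta_i}u$ shows that a small fixed neighborhood of $\theta_i$ contributes $\asymp t^{1/\beta_i-1}$ to the integral. The rest of the circle contributes $O(1)$. This proves (4) with $p=1-1/\max_i\beta_i$.

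By (4), there is a fixed $L>1$ such that $E(t)-E(Lt)\ge1$ for all small $t$. Convexity of $E$ then gives $-E'(t)\ge1/(Lt)$. By (3),

$$
E''(t)\ge E'(t)^2\ge\frac1{L^2t^2}=\frac{\rho^2}{L^2},\tag{5}
$$

as required. $\square$

The same estimates identify exactly when the claim of [5] is true. The lower bound below is the classical Dikin ellipsoid argument [9, Section 2.1].

**Proposition 1.** *Let $c_*\in[0,\infty]$ be the least constant for which (1) holds for all $\lambda\in\Omega$ and all $h$, and let*

$$
\kappa=\sup_{\lambda\in\Omega,\ h\neq0}\ \frac{\rho(\lambda,h)}{(\nabla^2\mathcal B(\lambda)[h,h])^{1/2}} .
$$

*Then $2\kappa\le c_*\le6\kappa$. Thus $c_*<\infty$ if and only if, for some $\delta>0$, all the ellipsoids $\{\lambda+h\mid\nabla^2\mathcal B(\lambda)[h,h]<\delta^2\}$, $\lambda\in\Omega$, lie in $\Omega$.*

*Proof.* The upper bound follows from (3). If $c_*<\infty$, then on every line $(E'')^{-1/2}$ has Lipschitz constant at most $c_*/2$. By (5), it tends to zero at both endpoints. Hence $(E'')^{-1/2}\le c_*/(2\rho)$, which is the lower bound. The last assertion follows because $\lambda\pm h\in\Omega$ is equivalent to $\rho(\lambda,h)<1$. $\square$

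### 4.2 The Riccati Barrier Function

In Example 1, the nearest face of the triangle dominates the trace, and the Hessian loses sight of the other two faces. Replacing the trace by a determinant removes this defect.

Assume that $(A,B)$ is controllable. This can be arranged by restricting to the controllable subspace, which changes neither $\mathbf H$ nor $\Omega$. (Linear independence of the $\Sigma_i$ is not needed below.) Define

$$
Y(\lambda)=\frac1{2\pi}\int_{-\infty}^{\infty}N\,\mathbf H(\omega,\lambda)^{-1}N^*\,d\omega,\qquad
\Phi(\lambda)=\log\det Y(\lambda)-\log\det R(\lambda).
$$

Controllability gives $Y(\lambda)>0$, and $\Phi$ is smooth on $\Omega$. The Appendix shows that $Y$ solves the Lyapunov equation (9), which is the one used in [5] to evaluate $\mathcal G$. By [3, Lemma 4.3], $Y^{-1}$ is the gap between the two extremal solutions of the Riccati equation (8). So $\Phi$ is the barrier of [3], up to sign conventions for the data.

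The next lemma supplies the bound on $\rho$ that fails for $\mathcal B$.

**Lemma 3.** *Let $(A,B)$ be controllable, $\lambda\in\Omega$ and $h\ne0$. Then*

$$
\rho^2\le\|X(\infty)\|_F^2+4\pi\mathcal E,\qquad\text{where}\quad
\mathcal E=\frac1{2\pi}\int_{-\infty}^{\infty}\big\|X\mathbf H^{-1/2}N^*Y^{-1/2}\big\|_F^2\,d\omega .
$$

*Proof.* See the Appendix. $\square$

**Theorem 3.** *Let $(A,B)$ be controllable. Then $\Phi$ has a positive definite Hessian and tends to infinity at the boundary of $\Omega$. For all $\lambda\in\Omega$ and $h\in\mathbf R^n$,*

$$
\begin{aligned}
|\nabla\Phi(\lambda)[h]|&\le\sqrt{m+r}\,\big(\nabla^2\Phi(\lambda)[h,h]\big)^{1/2},\\
|\nabla^3\Phi(\lambda)[h,h,h]|&\le12\sqrt\pi\,\big(\nabla^2\Phi(\lambda)[h,h]\big)^{3/2}.
\end{aligned}\tag{6}
$$

*Proof.* Let $h\neq0$. On the space $L^2(\mathbf R,\frac{d\omega}{2\pi};\mathbf C^r)\oplus\mathbf C^r$, let $\mathcal X$ act as multiplication by $X(\omega)$ on the first summand and by $X(\infty)$ on the second. Then $\|\mathcal X\|=\rho$. By the definition of $Y$, the map

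$$
J(\xi,\eta)=\big(\mathbf H^{-1/2}N^*Y^{-1/2}\xi,\ \eta\big),\qquad(\xi,\eta)\in\mathbf C^m\oplus\mathbf C^r,
$$

is an isometry. By (2), and since $\mathbf H(\infty,\lambda)=R(\lambda)$,

$$
J^*(I+t\mathcal X)^{-1}J=\operatorname{diag}\big(Y^{-1/2}Y(\lambda+th)Y^{-1/2},\ R^{1/2}R(\lambda+th)^{-1}R^{1/2}\big).
$$

Thus Lemma 1 applies with $k=m+r$ and $\phi(t)=\Phi(\lambda+th)-\Phi(\lambda)$. It gives the first inequality in (6). Since $\|\mathcal XJ\|_F^2=\mathcal E+\|X(\infty)\|_F^2$, Lemmas 1 and 3 also give

$$
0<\rho^2\le4\pi\,\nabla^2\Phi(\lambda)[h,h].\tag{7}
$$

Combining (7) with $|\phi'''|\le6\rho\phi''$ proves the second inequality in (6).

Finally, let $\bar\lambda\in\partial\Omega$ and $\lambda^0\in\Omega$. By (7), the function $\psi(t)=\Phi((1-t)\bar\lambda+t\lambda^0)$ satisfies $\psi''(t)\ge1/(4\pi t^2)$ on $(0,1]$. Hence $\psi(t)\to\infty$ as $t\downarrow0$. If $\Phi$ were bounded above along a sequence $\lambda^i\to\bar\lambda$ in $\Omega$, convexity would bound $\Phi((1-t)\lambda^i+t\lambda^0)$ from above, uniformly in $i$ and $t$. Letting $i\to\infty$ would bound $\psi$, a contradiction. $\square$

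## 5 Consequence for Path-following Algorithms

In the terminology of [9], a $\vartheta$-self-concordant barrier is a smooth convex function $f$ that blows up at the boundary and satisfies

$$
|\nabla^3f[h,h,h]|\le2(\nabla^2f[h,h])^{3/2},\qquad(\nabla f[h])^2\le\vartheta\,\nabla^2f[h,h].
$$

By Theorem 3, for controllable data, $36\pi\Phi$ is such a barrier with $\vartheta=36\pi(m+r)$.

The short-step method of [9, Chapter 3], started near the central path at parameter $t_0$, minimizes a linear objective to accuracy $\epsilon$ in $O\big(\sqrt\vartheta\,\log(2+\vartheta/(t_0\epsilon))\big)$ Newton steps. With $\vartheta=O(m+r)$, this is the same order as for the standard barrier of the semidefinite formulation, but only the variables $\lambda$ occur. Each value of $\Phi$ requires solving (8) and (9). Its derivatives are obtained from further Lyapunov equations, as described in [3]. The bound counts exact Newton steps, and we make no claim about rounding errors.

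## 6 Comparison with the Original Argument

The Appendix of [5] fixes a line and argues that $(E''')^2/(E'')^3$ is bounded on it. It then concludes (1). That conclusion needs a bound independent of the line, and Theorem 1 shows that there may be none.

For the statement on a single line, [5] derives asymptotic formulas for the integral and for each of its first three derivatives. It then divides by a combination of their leading coefficients, which is not shown to be nonzero.

Our proof of Theorem 2 borrows from [5] the localization at singular frequencies and the scaling substitution. However, it needs only the order of magnitude of the integral itself. Convexity and the inequality $E''\ge(E')^2$ exclude cancellation in the second derivative, and Lemma 1 controls the third. No asymptotic formula is differentiated.

## 7 Summary

The log-trace barrier of [5] is self-concordant on each line, but in general not on the whole feasible set. A uniform constant exists exactly when its Hessian ellipsoids of some fixed radius remain feasible. For controllable data, the barrier of [3] is self-concordant with an absolute constant. It therefore gives a Newton-step bound of the kind sought in [5], without auxiliary decision variables.

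## Appendix: Proof of Lemma 3

We use one standard fact [10, Theorem 13.19]. If $A$ is Hurwitz and $\mathbf H(\omega)>0$ for all $\omega\in[0,\infty]$, then

$$
PA+A'P+Q-(PB+F)R^{-1}(PB+F)'=0\tag{8}
$$

has a real symmetric solution $P$ such that $A_H=A+BK$ is Hurwitz, where $K=-R^{-1}(PB+F)'$.

**Step 1: normalization.** Put $W=I-KN$. From (8) and $AN+B=j\omega N$ we get $\mathbf H=W^*RW$. Hence $\Psi=W^{-1}R^{-1/2}$ satisfies $\Psi\Psi^*=\mathbf H^{-1}$. Since $(j\omega I-A_H)N=BW$,

$$
N\Psi=(j\omega I-A_H)^{-1}BR^{-1/2}.
$$

So $Y=\frac1{2\pi}\int(N\Psi)(N\Psi)^*d\omega$ is a controllability Gramian, and

$$
A_HY+YA_H'+BR^{-1}B'=0.\tag{9}
$$

Define

$$
\tilde A=Y^{-1/2}A_HY^{1/2},\qquad\tilde B=Y^{-1/2}BR^{-1/2},\qquad S=(j\omega I-\tilde A)^{-1},\qquad U=S\tilde B=Y^{-1/2}N\Psi .
$$

By (9), $\tilde B\tilde B'=-\tilde A-\tilde A'=S^{-1}+(S^*)^{-1}$. Therefore

$$
UU^*=S+S^*.\tag{10}
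$$

The matrix $\Theta=\mathbf H^{1/2}\Psi$ is unitary, and $\tilde X:=\Psi^*\mathbf H_h\Psi=\Theta^*X\Theta$. Writing $\|\cdot\|_2^2=\frac1{2\pi}\int\|\cdot\|_F^2\,d\omega$, we have

$$
\|\tilde X(\omega)\|_F=\|X(\omega)\|_F,\qquad\|\tilde XU^*\|_2^2=\mathcal E .
$$

**Step 2: an orthogonal splitting.** Both $N\Psi=Y^{1/2}U$ and $\Psi=R^{-1/2}+KY^{1/2}U$ are affine in $U$. Hence

$$
\tilde X=U^*\tilde QU+U^*\tilde F+\tilde F'U+D
$$

for constant real matrices, with $\tilde Q$ and $D$ symmetric. Since $\tilde A$ is Hurwitz, there is a symmetric $Z$ with $\tilde A'Z+Z\tilde A+\tilde Q=0$. Equivalently, $\tilde Q=(S^*)^{-1}Z+ZS^{-1}$. With $C=\tilde F'+\tilde B'Z$, this yields

$$
\tilde X=D+CU+U^*C'.\tag{11}
$$

By (10) and (11),

$$
\tilde XU^*=CS+\big(CS^*+DU^*+U^*C'U^*\big).
$$

As rational functions of $s=j\omega$, both summands are strictly proper. The first has all its poles in the open left half-plane, and the second in the open right half-plane. They are therefore orthogonal in $L^2$, and

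$$
\|CS\|_2^2\le\|\tilde XU^*\|_2^2=\mathcal E.\tag{12}
$$

**Step 3: integration.** We finish with the usual one-dimensional Sobolev argument. Let $g(\omega)=\operatorname{tr}(\tilde X^2)=\|X(\omega)\|_F^2$. Since $dU/d\omega=-jSU$, formula (11) gives

$$
|g'(\omega)|=4\,\big|\operatorname{Re}\big(j\operatorname{tr}(U\tilde X\,CS)\big)\big|\le4\,\|\tilde XU^*\|_F\,\|CS\|_F .
$$

By the Cauchy–Schwarz inequality and (12), $\int_{-\infty}^\infty|g'|\,d\omega\le8\pi\mathcal E$. The function $g$ has the same limit $\|X(\infty)\|_F^2$ at $+\infty$ and at $-\infty$, so it differs from this limit by at most half its total variation. Hence

$$
\rho^2\le\sup_\omega g(\omega)\le\|X(\infty)\|_F^2+4\pi\mathcal E.\qquad\square
$$
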